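# Online Bayesian shrinkage regression with the prior chosen in hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract** Shrinkage methods fit a prior variance for each feature to the data, whereas the log-determinant guarantee of online regression requires these variances to be fixed in advance. We give one online algorithm that satisfies this guarantee for all diagonal priors at once. With $n$ features, $T$ trials and outcomes in $[-Y,Y]$, the extra cost is about $2Y^2k\ln(n\ln T/k)$, where $k$ is the effective dimension of the prior on the observed inputs. This cost is optimal, including the constant 2. We also prove that the guarantee is tight on every input sequence. As a consequence, the algorithm is minimax up to a factor of order $H/\ln H$, with $H=\ln n+\ln\ln T$, simultaneously for all input sequences and all bounded comparison classes closed under sign changes and coordinatewise shrinkage. This factor is optimal as well.

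**Keywords** Regression · Shrinkage · Online learning · Effective dimension · Competitive analysis

## 1 Introduction

Many batch shrinkage estimators are ridge estimators with one penalty per feature:

$$w^D=\operatorname*{argmin}_{w\in\mathbb R^n}\ \|\mathbf y-\mathbf Xw\|_2^2+\|D^{-\frac12}w\|_2^2,\qquad D=\operatorname{diag}(d_1,\dots,d_n).\tag{1}$$

They differ in how $D$ is fitted. The lasso [1] is a fixed point of the rule $d_i=|w_i|/a$, which is the iteration that SLOG [2] extracts from the Bayesian lasso [3]. Sparse Bayesian learning [4] selects $D$ by maximising the marginal likelihood.

In the online problem, at trial $t$ the learner sees $x_t\in\mathbb R^n$, predicts $\gamma_t$ and is then shown $y_t\in[-Y,Y]$. Write $L_T=\sum_{t\le T}(y_t-\gamma_t)^2$, $L_T^w=\sum_{t\le T}(y_t-w'x_t)^2$ and $M_T=\sum_{t\le T}x_tx_t'$. If $D$ is fixed before the first trial, the aggregating algorithm for regression (AAR) [5, 6] guarantees

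$$L_T\le \mathcal E_T(D):=\min_w\left(L_T^w+\|D^{-\frac12}w\|_2^2\right)+Y^2\ln\det(\mathbf I+DM_T).\tag{2}$$

Jamil and Bouchachia [7] proposed OSLOG, which refits $D$ at every trial. Their main result (Theorem 2 there) amounts to (2) for the data-dependent matrix $D=\operatorname{diag}(|v_i|)/a$, where $v$ is the latest weight vector, with the additional term

$$Y^2\sum_{i=1}^n\ln\frac{32Y^2}{\pi a|v_i|}.\tag{3}$$

This term involves all $n$ features and diverges when a weight is shrunk to zero. Moreover, the inequality can fail for OSLOG itself (Remark 2). The tightness of such a guarantee is left open in [7].

Other work fixes a prior, possibly a hierarchical one, in advance [8, 9]. The bound for the Bayesian lasso in [9] is of order $n$ even for sparse comparators. The closest result to ours is that of Gerchinovitz [10], who uses the heavy-tailed prior of [11] to obtain regret of order $\|w\|_0\ln(nT)$. Rates on $\ell_1$-balls are given in [12], and bounds uniform in $w$ are studied in [13, 14]. The lower bounds in these works concern specially constructed inputs. Aggregating AAR uniformly over a grid of diagonal matrices does allow $D$ to be chosen in hindsight, but at a cost of order at least $n$.

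We show that the correct cost is governed by the effective dimension

$$k_T(D)=\operatorname{tr}\left(DM_T(\mathbf I+DM_T)^{-1}\right).$$

It is at most the number of positive $d_i$, at most the rank of $M_T$, and at most $\ln\det(\mathbf I+DM_T)$. It therefore benefits from sparsity, from multicollinearity and from partial shrinkage. Our contributions are:

1. An algorithm satisfying (2) for all diagonal $D$ simultaneously, with (3) replaced by about $2Y^2k\ln(n\ln T/k)$, where $k=k_T(D)$ (Theorem 1).
2. A proof that, on every input sequence, the regret term of (2) optimised over $D$ has the order of the minimax regret of a learner told the inputs and the magnitudes $|w_i|$ in advance (Theorem 2).
3. A competitive ratio of order $H/\ln H$ against all such learners (Theorem 3).
4. A lower bound matching both the cost in item 1 and the ratio in item 3 (Theorem 4).

Section 2 derives the algorithm and Section 3 proves its guarantee. Section 4 treats tightness, and Section 5 concludes.

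## 2 Derivation of the algorithm

We assume $\|x_t\|_\infty\le R$ and $|y_t|\le Y$ with $R,Y>0$ known. The horizon is unknown, the data are arbitrary, and all learners are deterministic. The letters $c,C$ denote positive absolute constants.

Let $\mathbf X$ be the $T\times n$ input matrix, with columns $X_i$, and let $\mathbf y$ be the outcome vector. Throughout, $D$ is diagonal with entries $d_i\ge0$, and $\|D^{-1/2}w\|_2^2=\sum_iw_i^2/d_i$, where $0/0=0$ and a positive number divided by $0$ is $\infty$. With $K_D=\mathbf XD\mathbf X'=\sum_id_iX_iX_i'$, solving (1) gives

$$\mathcal E_T(D)=\mathbf y'(\mathbf I+K_D)^{-1}\mathbf y+Y^2\ln\det(\mathbf I+K_D),\qquad k_T(D)=\operatorname{tr}K_D(\mathbf I+K_D)^{-1}.\tag{4}$$

We use two known results.

**Lemma 1** (Vovk [5])

(a) *The predictions*
$$x_t'D^{\frac12}\left(\mathbf I+D^{\frac12}M_tD^{\frac12}\right)^{-1}D^{\frac12}\sum_{s<t}y_sx_s$$
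*satisfy (2). So do their truncations $\gamma_t^D$ to $[-Y,Y]$.*

(b) *Consider countably many experts predicting in $[-Y,Y]$, with prior weights $\mu$ of total mass at most 1. The aggregating algorithm with learning rate $1/(2Y^2)$ satisfies $L_T\le L_T(\theta)+2Y^2\ln(1/\mu(\theta))$ for every expert $\theta$ and every $T$.*

Part (a) is the AAR bound applied to the inputs $D^{1/2}x_t$.

Our experts are indexed by the set $\mathcal G$ of diagonal matrices with entries in $\{0\}\cup\{2^j/R^2:j\in\mathbb Z\}$. We will show that any $D$, however dense, can be replaced by a member of $\mathcal G$ with about $k_T(D)$ nonzero entries. The difficulty is the first term of (4). It can be of order $T$, so a constant-factor approximation is useless. We preserve it exactly, using the determinantal averaging identity of Dereziński and Mahoney [15].

**Lemma 2** *Let $\tilde d_1,\dots,\tilde d_n\ge0$ be independent and finitely valued under a law $\mathbb Q$, with $\mathbb E_{\mathbb Q}K_{\tilde D}=K_D$. Then*

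$$\mathrm d\mathbb P=\frac{\det(\mathbf I+K_{\tilde D})}{\det(\mathbf I+K_D)}\,\mathrm d\mathbb Q$$

*is a probability law, and $\mathbb E_{\mathbb P}\,\mathbf y'(\mathbf I+K_{\tilde D})^{-1}\mathbf y=\mathbf y'(\mathbf I+K_D)^{-1}\mathbf y$.*

*Proof* For any matrix $B$, the function $\det(B+\sum_i\tilde d_iX_iX_i')$ is affine in each $\tilde d_i$. By independence,

$$\mathbb E_{\mathbb Q}\det(B+K_{\tilde D})=\det(B+\mathbb E_{\mathbb Q}K_{\tilde D}).\tag{5}$$

Taking $B=\mathbf I$ proves the first claim. For the second, take $B=\mathbf I+\mathbf y\mathbf y'$ and use $\det(\mathbf I+K+\mathbf y\mathbf y')=\det(\mathbf I+K)\,(1+\mathbf y'(\mathbf I+K)^{-1}\mathbf y)$. □

We apply this with sampling probabilities proportional to ridge leverage scores, as used for kernel approximation in [16].

**Lemma 3** *For every $D$ and $\epsilon\in(0,1]$ there is a random $\tilde D\in\mathcal G$ whose $i$th entry equals a fixed number $\delta_i$ with probability $q_i$ and is zero otherwise, such that:*

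(a) $\sum_iq_i\le(1+\epsilon)k_T(D)$;

(b) *if $q_i>0$, then $d_i>0$, $\ \delta_i\ge\max\{d_i,1/(TR^2)\}$ and $q_i\delta_i\le2(1+\epsilon)d_i/\epsilon$;*

(c) $\mathbb E\,\mathcal E_T(\tilde D)\le\mathcal E_T(D)+Y^2(1+\epsilon)k_T(D)\ln(4/\epsilon)$.

*Proof* Put $\tau_i=d_iX_i'(\mathbf I+K_D)^{-1}X_i$. Then $\sum_i\tau_i=k_T(D)$. Since $K_D\succeq d_iX_iX_i'$, we also have $\tau_i\le\min\{1,d_iTR^2\}$.

If $\tau_i=0$, then $d_iX_iX_i'=0$, and we set $\tilde d_i=0$ and $q_i=0$. Otherwise let $\delta_i$ be the grid value with

$$\frac{d_i}{\epsilon\tau_i}\le\delta_i<\frac{2d_i}{\epsilon\tau_i},$$

and put $p_i=d_i/\delta_i\le\epsilon\tau_i$. Under $\mathbb Q$, independently set $\tilde d_i=\delta_i$ with probability $p_i$ and $\tilde d_i=0$ otherwise. Then $\mathbb E_{\mathbb Q}K_{\tilde D}=K_D$. We draw $\tilde D$ from the law $\mathbb P$ of Lemma 2.

Applying (5) conditionally on $\tilde d_i=\delta_i$ gives

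$$q_i=p_i\,\frac{\det\left(\mathbf I+K_D+(\delta_i-d_i)X_iX_i'\right)}{\det(\mathbf I+K_D)}=p_i+(1-p_i)\tau_i\le(1+\epsilon)\tau_i.$$

Together with the choice of $\delta_i$, this proves (a) and (b).

Let $m$ be the number of nonzero entries of $\tilde D$. The rank of $K_{\tilde D}$ is at most $m$, so

$$\ln\det(\mathbf I+K_{\tilde D})\le m\ln\frac4\epsilon+\ln\det\left(\mathbf I+\frac\epsilon4K_{\tilde D}\right).$$

By (b), $\frac\epsilon4\mathbb E_{\mathbb P}K_{\tilde D}\preceq K_D$. Since $\ln\det$ is concave and increasing, the last term has expectation at most $\ln\det(\mathbf I+K_D)$. Now (c) follows from (a), (4) and Lemma 2. □

Lemma 3 is used only in the analysis. It shows that the prior on $\mathcal G$ may favour small supports, as in [17]. If $D\in\mathcal G$ has $m$ nonzero entries $2^{j_1}/R^2,\dots,2^{j_m}/R^2$, set

$$\mu(D)=2^{-m-1}\binom nm^{-1}\prod_{l=1}^m\nu(j_l),\qquad \nu(j)=\frac1{4(|j|+2)\ln^2(|j|+2)}.\tag{6}$$

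The total mass is at most 1, because $\sum_j\nu(j)\le\frac14\left(\frac1{2\ln^22}+\frac2{\ln2}\right)<1$. We call the resulting instance of the aggregating algorithm *aggregated shrinkage regression* (ASR).

> **Algorithm 1** ASR
>
> Initialise: $\mu_1(D)=\mu(D)$ for $D\in\mathcal G$
>
> FOR $t=1,2,\dots$
>
> 1. Read $x_t$ and form $\gamma_t^D$, $D\in\mathcal G$, as in Lemma 1(a)
> 2. Let $F_t(y)=\sum_D\mu_t(D)\exp\left(-(y-\gamma_t^D)^2/(2Y^2)\right)$
> 3. Predict $\gamma_t=\frac Y2\ln\left(F_t(Y)/F_t(-Y)\right)$
> 4. Read $y_t$
> 5. Set $\mu_{t+1}(D)=\mu_t(D)\exp\left(-(y_t-\gamma_t^D)^2/(2Y^2)\right)$
>
> END FOR

**Remark 1** ASR has no regularisation parameter. Unlike OSLOG, it is not computationally efficient: even with finitely many scales, the pool is exponential in $n$. Our results concern the attainable loss.

## 3 Analysis of the performance guarantee

Let $d_{\min}$ be the smallest positive entry of $D$, and put $T_D=\min\{T,\,1+1/(R^2d_{\min})\}$. For $D=0$ put $T_D=1$.

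**Theorem 1** *For every $T$, every data sequence, every diagonal $D\succeq0$ and every $k\in(0,n]$ with $k\ge k_T(D)$,*

$$L_T(\mathrm{ASR})\le\min_w\left(L_T^w+\|D^{-\frac12}w\|_2^2\right)+Y^2\ln\det(\mathbf I+DM_T)+Y^2\big(k(2H+7\ln H+18)+2\big),\tag{7}$$

*where*

$$H=\ln\frac{en\Lambda}{k},\qquad\Lambda=3+\log_2\left(T_D+\frac{R^2\operatorname{tr}D}k\right).$$

*In particular, $D$ may depend on all the inputs and outcomes and may have zero entries.*

*Proof* Note that $H\ge1+\ln3>2$. Take $\tilde D$ from Lemma 3 with $\epsilon=1/H$, and put $m^*=(1+\epsilon)k\le2n$. By Lemma 1,

$$L_T(\mathrm{ASR})\le\mathcal E_T(\tilde D)+2Y^2\ln(1/\mu(\tilde D))$$

for every value of $\tilde D$. Taking expectations and using Lemma 3(c),

$$L_T(\mathrm{ASR})\le\mathcal E_T(D)+Y^2m^*\ln(4H)+2Y^2\,\mathbb E\ln\frac1{\mu(\tilde D)}.\tag{8}$$

We bound the last term in two parts.

*The support.* Let $m$ be the number of nonzero entries of $\tilde D$, so that $\mathbb Em\le m^*$. The function $m\mapsto m\ln(2en/m)$ is concave and increasing on $[0,2n]$. Since $\binom nm\le(en/m)^m$,

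$$\mathbb E\ln\left(2^{m+1}\binom nm\right)\le\ln2+m^*\ln\frac{2en}k.\tag{9}$$

*The scales.* For $z\ge0$ define

$$\lambda(z)=2+\log_2(T_D+z),\qquad \psi(z)=\ln\left(4\lambda(z)\ln^2\lambda(z)\right).$$

The function $\psi$ is positive, increasing and concave. If $q_i>0$ and $R^2\delta_i=2^{j}$, then Lemma 3(b) gives $2^{j}\ge1/T_D$. Hence $|j|+2\le\lambda(R^2\delta_i)$ and $\ln(1/\nu(j))\le\psi(R^2\delta_i)$.

Apply Jensen's inequality with weights $q_i/m^*$, placing the remaining weight at $0$. With Lemma 3(b), this gives

$$\sum_iq_i\psi(R^2\delta_i)\le m^*\psi\left(\frac{R^2\sum_iq_i\delta_i}{m^*}\right)\le m^*\psi\left(\frac{2HR^2\operatorname{tr}D}k\right)\le m^*\ln(16\Lambda H^3).\tag{10}$$

The last step holds because, at this argument, $\lambda\le\Lambda+\log_2H\le\Lambda H$ and $\ln\lambda\le\ln\Lambda+\ln H\le2H$.

Substituting (9) and (10) into (8),

$$\frac{L_T(\mathrm{ASR})-\mathcal E_T(D)}{Y^2}\le k\left(1+\frac1H\right)(2H+7\ln H+12\ln2)+2\ln2.$$

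Finally, $H>2$, $(\ln H)/H\le1/e$ and $12\ln2+2+7/e+6\ln2<18$. This yields (7). □

Write $D_v=\operatorname{diag}(|v_1|,\dots,|v_n|)$. Taking $D=D_v/a$ gives a guarantee of the form sought in [7].

**Corollary 1** *For all $a>0$ and $v\in\mathbb R^n$, both of which may depend on the data,*

$$L_T(\mathrm{ASR})\le\min_w\left(L_T^w+a\|D_v^{-\frac12}w\|_2^2\right)+Y^2\ln\det\left(\mathbf I+\frac{D_vM_T}a\right)+Y^2\big(k(2H+7\ln H+18)+2\big),$$

*with $k$ and $H$ as in Theorem 1 for $D=D_v/a$.*

One may take $v$ to be the last weight vector of OSLOG. One may also take $w=v$, which makes the penalty $a\|v\|_1$, so the whole lasso path is covered. In contrast to (3), the last term stays bounded as weights tend to zero, and for a given $k$ it is logarithmic in $n$.

Taking $D=D_w^2/Y^2$ and $k=\|w\|_0$ gives a sparsity regret bound.

**Corollary 2** *For every $w$ with $s\ge1$ nonzero entries,*

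$$L_T(\mathrm{ASR})\le L_T^w+Y^2\ln\det\left(\mathbf I+\frac{D_w^2M_T}{Y^2}\right)+Y^2\big(s(2H+7\ln H+19)+2\big),$$

*with $H$ as in Theorem 1 for $D=D_w^2/Y^2$ and $k=s$.*

For comparison, Corollary 2 of [10], tuned to the bound $\operatorname{tr}M_T\le nTR^2$, has the regret term

$$32Y^2s\ln\left(1+\frac{R\sqrt{nT}\,\|w\|_1}{4Ys}\right)+16Y^2.$$

Suppose the nonzero weights are of order $Y/R$. That term is then about $16Y^2s\ln(nT)$. In Corollary 2 we have $\Lambda=O(1)$, and Hadamard's inequality bounds the regret by $Y^2s(\ln T+2\ln(en/s))$ plus lower-order terms. If the relevant features are nonzero in a bounded number of trials, the $\ln T$ term disappears.

**Remark 2** A change of algorithm is necessary, since Theorem 2 of [7] fails for OSLOG even when no weight vanishes. Take $n=a=Y=1$, $x_t=1$, $y_1=\alpha\in(0,\frac12)$ and $y_t=1$ for $t\ge2$. OSLOG predicts $\gamma_t=w_{t-1}$, where

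$$w_0=1,\qquad w_t=\frac{w_{t-1}(t-1+\alpha)}{1+tw_{t-1}}>0.$$

Let $T-1$ be the first $t\ge1$ with $w_t\ge\frac14$. It exists, because $w_t\ge\frac32w_{t-1}$ whenever $t\ge4$ and $w_{t-1}<\frac14$. Since $w_t\le\alpha\,t!$ for $t\ge1$, we have $T\to\infty$ as $\alpha\to0$. The loss of OSLOG is at least $\frac9{16}(T-2)$, whereas the asserted bound, evaluated at $w=1$, is at most $5+\ln(32(T+4)/\pi)$.

## 4 Tightness of the guarantee

The best regret term that (2) offers for a comparator $w$ is

$$\Gamma_T(w)=\inf_D\left(\|D^{-\frac12}w\|_2^2+Y^2\ln\det(\mathbf I+DM_T)\right).$$

This function is known as the implicit penalty of sparse Bayesian learning [18]. We compare it with the minimax regret

$$V(\mathcal W,\mathbf X)=\inf_{\text{learners}}\ \sup_{\mathbf y\in[-Y,Y]^T}\left(L_T-\inf_{w\in\mathcal W}L_T^w\right),$$

where the learner knows the class $\mathcal W$ and all the inputs in advance. Let $\mathcal B_w=\{u:|u_i|\le|w_i|\text{ for all }i\}$.

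We need three classical facts. Let $g$ be a standard Gaussian vector in $\mathbb R^T$, and let $G_z(S)$ denote the Gram determinant of vectors $(z_i)_{i\in S}$, with $G_z(\emptyset)=1$. The (normalised) Wills functional of a compact set $A\subset\mathbb R^T$ is

$$W(A)=(2\pi)^{-T/2}\int_{\mathbb R^T}e^{-\operatorname{dist}(y,A)^2/2}\,\mathrm dy.$$

By its definition, it is increasing, translation invariant and subadditive over unions.

**Lemma 4**

(a) (McMullen [19], Vitale [20]) *For compact convex $A$, $\ \ln W(A)\le\mathbb E\sup_{f\in A}g'f$.*

(b) (Steiner's formula for zonotopes; see [20, 21]) *For a Minkowski sum of segments,*
$$W\Big(\sum_i[-z_i,z_i]\Big)=\sum_S\Big(\frac2{\sqrt{2\pi}}\Big)^{|S|}\sqrt{G_z(S)}.$$

(c) (Sudakov; see [22]) *If $A$ contains $N$ points at mutual distances greater than $\rho$, then $\mathbb E\sup_{f\in A}g'f\ge c\rho\sqrt{\ln N}$.*

**Theorem 2** *Let $\mathbf X$ and $w$ be arbitrary. Let $U\ge Y$ satisfy $\sum_i|w_ix_{t,i}|\le U$ for all $t$, and put $\beta=\ln(eU/Y)$. Then*

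$$c\beta^{-2}\,\Gamma_T(w)\le V(\mathcal B_w,\mathbf X)\le\Gamma_T(w).$$

In particular, $\beta=1$ is admissible when the comparators in $\mathcal B_w$ predict within the range of the outcomes. Step 1 of the proof is a regularised form of Lewis's change of density [23] and Ball's volume estimate for zonoids [24]. The covering bound on $W$ in Step 2 follows Mourtada [25].

*Proof* The upper bound follows from Lemma 1(a), since $\|D^{-1/2}u\|_2\le\|D^{-1/2}w\|_2$ for $u\in\mathcal B_w$.

For the lower bound, rescale so that $Y=1$. Put $z_i=|w_i|X_i$. Indices with $z_i=0$ affect neither side, so we discard them and assume that some index remains. The prediction vectors of $\mathcal B_w$ form the symmetric convex set $\mathcal Z=\sum_i[-z_i,z_i]$. Fix a learner with worst-case regret $V$ against $\mathcal B_w$, and write $\Gamma=\Gamma_T(w)$. Define the convex function

$$\Omega(y)=\sup_{f\in\mathcal Z}\left(2y'f-\|f\|_2^2\right)\ge0.$$

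The regret equals $\sum_t(\gamma_t^2-2y_t\gamma_t)+\Omega(\mathbf y)$. Hence, for independent centred outcomes in $[-1,1]$,

$$V\ge\mathbb E\,\Omega(\mathbf y)\ge0.\tag{11}$$

*Step 1: $\Gamma\le4\ln W(2\mathcal Z)$.* Substituting $d_i=w_i^2/\tau_i$,

$$\Gamma=\inf_{\tau>0}\Big(\sum_i\tau_i+\ln\det\big(\mathbf I+\textstyle\sum_iz_iz_i'/\tau_i\big)\Big).$$

The objective tends to infinity when any $\tau_i$ tends to $0$ or $\infty$, so the infimum is attained. At a minimiser put

$$h_i=z_i/\sqrt{\tau_i},\qquad K=\sum_ih_ih_i',\qquad \Delta=\det(\mathbf I+K).$$

Stationarity gives $\tau_i=h_i'(\mathbf I+K)^{-1}h_i$. Thus $k:=\sum_i\tau_i=\operatorname{tr}K(\mathbf I+K)^{-1}\le\ln\Delta$. Since $\Gamma=k+\ln\Delta$,

$$2k\le\Gamma\le2\ln\Delta.\tag{12}$$

The vectors $(\mathbf I+K)^{-1/2}h_i$, $i\in S$, have squared lengths $\tau_i$. By Hadamard's inequality their Gram determinant is at most $\prod_{i\in S}\tau_i$. All singular values of $(\mathbf I+K)^{1/2}$ are at least 1, so this map multiplies volumes of any dimension by at most $\sqrt\Delta$. Therefore $G_h(S)\le\Delta\prod_{i\in S}\tau_i$, and

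$$G_z(S)=G_h(S)\prod_{i\in S}\tau_i\ge G_h(S)^2/\Delta.$$

The expansion in principal minors gives $\sum_SG_h(S)=\Delta$. As $4>\sqrt{2\pi}$, Lemma 4(b) yields

$$W(2\mathcal Z)\ge\sum_S\sqrt{G_z(S)}\ge\sqrt\Delta.$$

The claim follows from (12).

*Step 2: $\ln W(2\mathcal Z)\le C\beta\,(V+\mathbb E\,\Omega(g))$.* Put $r^2=40V+\mathbb E\,\Omega(g)>0$. Define

$$\mathcal Z_\rho=\{f\in\mathcal Z:\|f\|_2\le\rho\},\qquad\omega(\rho)=\mathbb E\sup_{f\in\mathcal Z_\rho}g'f.$$

We have $2\omega(r)\le\mathbb E\,\Omega(g)+r^2\le2r^2$. For $\rho\ge r$, the inclusion $\mathcal Z_\rho\subseteq(\rho/r)\mathcal Z_r$ gives $\omega(\rho)\le\rho r$.

Let $N(\rho)$ be the largest number of points of $\mathcal Z$ at mutual distances greater than $\rho$. A largest such family is also a $\rho$-cover. Half the difference of two points of $\mathcal Z$ lies in $\mathcal Z$, so $2\mathcal Z$ is covered by $N(r)$ translates of $4\mathcal Z_r$. By Lemma 4(a),

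$$\ln W(2\mathcal Z)\le\ln N(r)+4r^2.$$

Similarly, $\mathcal Z$ is covered by $N(2\rho)$ translates of $2\mathcal Z_\rho$. Lemma 4(c) then gives $\ln N(\rho)\le\ln N(2\rho)+Cr^2$ for $\rho\ge r$. Applying this $\lceil\log_2(2U)\rceil\le2\beta$ times,

$$\ln W(2\mathcal Z)\le\ln N(2Ur)+C\beta r^2.$$

It remains to show that $N=N(2Ur)$ satisfies $\ln N\le4V$, and we may assume $N\ge2$. Dividing the $N$ points by $2U$ gives $f^1,\dots,f^N\in\mathcal Z\cap[-\frac12,\frac12]^T$ at mutual distances greater than $r$. Under $\mathbb P_j$, let the outcomes be independent signs with mean vector $f^j$. The learner's prediction vector $\gamma$ satisfies

$$\mathbb E_j\|\gamma-f^j\|_2^2=\mathbb E_j\left(L_T-\|\mathbf y-f^j\|_2^2\right)\le V.$$

The events $A_j=\{\|\gamma-f^j\|_2\le r/2\}$ are disjoint, and Markov's inequality gives $\mathbb P_j(A_j)\ge0.9$.

Let $\mathbb P_0$ be the law on sign sequences whose conditional means are the predictions truncated to $[-\frac12,\frac12]$. Bounding each conditional Kullback–Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac43V$. Some $j$ has $\mathbb P_0(A_j)\le1/N$. The binary entropy at $0.9$ is below $0.33$, so data processing gives

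$$\tfrac43V\ge0.9\ln N-0.33\ge0.4\ln N,$$

as required.

*Step 3: from Gaussian to bounded outcomes.* Steps 1 and 2 give, for an absolute constant $C_1\ge1$,

$$\Gamma\le C_1\beta\,(V+\mathbb E\,\Omega(g)).\tag{13}$$

For $\theta\ge1$, let $\bar g$ be $g$ truncated coordinatewise to $[-\theta,\theta]$, and put $\xi=g-\bar g$. The coordinates of $\xi$ are independent and centred, with variance

$$\sigma^2=\sqrt{2/\pi}\int_0^\infty u^2e^{-(u+\theta)^2/2}\,\mathrm du\le e^{-\theta^2/2}.$$

Since $\mathcal Z$ is convex and contains $0$, we have $\Omega(\lambda y)\le\lambda^2\Omega(y)$ for $\lambda\ge1$. By convexity of $\Omega$,

$$\Omega(g)\le\tfrac12\Omega(2\bar g)+\tfrac12\Omega(2\xi)\le2\theta^2\,\Omega(\bar g/\theta)+2\,\Omega(\xi).$$

By (11), $\mathbb E\,\Omega(\bar g/\theta)\le V$. Every $f\in\mathcal Z$ has the form $\sum_i\alpha_ih_i$ with $\|\alpha\|_2^2\le k$. Adding the nonnegative term $\sigma(k-\|\alpha\|_2^2)$ and maximising over all $\alpha$ gives

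$$\Omega(\xi)\le\xi'K(\sigma\mathbf I+K)^{-1}\xi+\sigma k.$$

As $\sigma\le1$, we have $\operatorname{tr}K(\sigma\mathbf I+K)^{-1}\le k/\sigma$. With (12), this gives $\mathbb E\,\Omega(\xi)\le2\sigma k\le\sigma\Gamma$. Consequently,

$$\mathbb E\,\Omega(g)\le2\theta^2V+2e^{-\theta^2/4}\,\Gamma.$$

Choose $\theta^2=4\ln(4C_1\beta)$. Then (13) becomes $\Gamma\le C_1\beta(1+2\theta^2)V+\Gamma/2$, so $\Gamma\le C\beta^2V$. □

Call $\mathcal W$ *solid* if $\mathcal B_w\subseteq\mathcal W$ for every $w\in\mathcal W$. Examples are weighted $\ell_q$-balls for $0<q\le\infty$, sets of sparse vectors, group lasso and elastic net balls, and all their unions and intersections. Comparing a class with its hardest box is an idea of Donoho, Liu and MacGibbon [26] from the Gaussian sequence model. Theorems 1 and 2 make it available online for arbitrarily correlated inputs.

**Theorem 3** *For $P>0$ let $H_P=\ln\big(en\,(3+\log_2(T+R^2P^2/Y^2))\big)$. On every data sequence, and for every $w$ with $\|w\|_1\le P$,*

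$$L_T(\mathrm{ASR})\le L_T^w+C\frac{H_P}{\ln H_P}\left(\Gamma_T(w)+Y^2\right).\tag{14}$$

*Further, let $\mathcal W$ be any solid subset of $\{\|w\|_1\le P\}$, and let $U\ge Y$ bound $|w'x_t|$ for all $w\in\mathcal W$ and $t\le T$. Then*

$$L_T(\mathrm{ASR})-\inf_{w\in\mathcal W}L_T^w\le C\frac{H_P}{\ln H_P}\left(\ln^2\Big(\frac{eU}Y\Big)\,V(\mathcal W,\mathbf X)+Y^2\right).\tag{15}$$

*Proof* Rescale so that $Y=1$. Choose $D$ attaining $\Gamma_T(w)$ to within 1, and replace each $d_i$ by $\min\{d_i,|w_i|P\}$. This raises the penalty by at most 1 and does not raise the determinant. Thus $\operatorname{tr}D\le P^2$ and

$$\|D^{-\frac12}w\|_2^2+\ln\det(\mathbf I+DM_T)\le G:=\Gamma_T(w)+2.$$

Put $\theta=\sqrt{H_P}$. For every $\kappa\ge0$,

$$\ln(1+\kappa)=\int_1^\infty\frac{\kappa}{u+\kappa}\,\frac{\mathrm du}u\ge\frac{\kappa}{\theta+\kappa}\ln\theta.$$

Summing over the eigenvalues of $K_D$ gives $k_T(D/\theta)\le2G/\ln H_P$.

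Apply Theorem 1 to $D/\theta$ with $k=\min\{n,\,2G/\ln H_P\}$. Since $1/k\le H_P$, the quantity $H$ in that theorem is at most $H_P+2\ln H_P$. The regret against $w$ is therefore at most $\theta G+CkH_P+2$, which proves (14).

For $w\in\mathcal W$, solidity gives $\sum_i|w_ix_{t,i}|\le U$ and $V(\mathcal B_w,\mathbf X)\le V(\mathcal W,\mathbf X)$. Hence (15) follows from (14) and Theorem 2. □

ASR is given none of $\mathcal W$, $\mathbf X$, $P$ and $U$. The last theorem shows that what it pays for this cannot be reduced. The construction combines the selection effect behind the risk inflation bound of [27] with the stopping argument of the law of the iterated logarithm.

**Theorem 4** *Let $T$ exceed an absolute constant, let $\ln n\le T^{1/20}$, and let $k$ be an integer with $1\le k\le\min\{n,\sqrt T\}$. Put $H=\ln(en\ln T/k)$. For every learner there are a data sequence and a vector $w$ with*

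$$\|w\|_0\le k,\qquad\|w\|_\infty\le Y/R,\qquad\max_t\sum_i|w_ix_{t,i}|\le Y,$$

*such that, for $D=D_w^2/Y^2$,*

$$\|D^{-\frac12}w\|_2^2+Y^2\ln\det(\mathbf I+DM_T)\le2Y^2k\ln H$$

*and*

$$L_T-L_T^w\ge Y^2k(2H-9\ln H).$$

*Proof* Rescale so that $Y=R=1$. Since $H\ge\ln\ln T$, both $T$ and $H$ may be assumed large. Put

$$N=\lfloor n/k\rfloor,\quad Q=\lceil H\rceil+1,\quad J=\Big\lfloor\frac{\ln T}{5\ln Q}\Big\rfloor,\quad t_j=\lceil T^{1/4}\rceil Q^j,\quad\zeta=\sqrt{2H-8\ln H}.$$

The assumptions give $Q\le T^{1/10}$, so $J\ge\ln T/(10\ln Q)$ and $NJ\ge e^H/H$. Also $t_J\le2T^{9/20}\le\lfloor T/k\rfloor$.

*The data.* All outcomes are independent fair signs. Form $k$ disjoint blocks of $\lfloor T/k\rfloor$ consecutive trials, and give each block its own $N$ features. Within a block, those features are fresh independent fair signs. All other input entries are zero.

For a feature $i$ of a block, let $S_i(t)$ be the sum of $x_{s,i}y_s$ over the first $t$ trials of the block. The block *succeeds* at the first $t_j$, $1\le j\le J$, at which some feature has $|S_i(t_j)|\ge\zeta\sqrt{t_j}$. Its remaining inputs are then set to zero. Each outcome is independent of the past and of the current input, so $\mathbb EL_T\ge T$.

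*The probability of success.* Before stopping, the $S_i$ are independent simple random walks. The moderate deviation theorem for the binomial law [28, Section VII.6] implies that a sum of $m$ fair signs is at least $u\sqrt m$ with probability at least $ce^{-u^2/2}/u$, for $1\le u\le m^{1/8}$.

Take $m=t_j-t_{j-1}\ge T^{1/4}$ and $u=\zeta\sqrt{t_j/m}$. Then

$$u^2=\zeta^2\Big(1+\frac1{Q-1}\Big)\le\zeta^2+2\le2H,\qquad u^8\le16H^4\le m.$$

The event $|S_i(t_j)|\ge\zeta\sqrt{t_j}$ occurs if the increment is at least $u\sqrt m$ in the direction of $S_i(t_{j-1})$, taken to be positive when $S_i(t_{j-1})=0$. Given the past, this happens independently for the $N$ features, each with probability at least

$$\frac{ce^{-H-1}H^4}{\sqrt{2H}}\ge H^2e^{-H}.$$

A block therefore fails with probability at most $\exp(-NJH^2e^{-H})\le e^{-H}$.

*The comparator.* In each successful block, choose one feature $i$ responsible for the success at $t_j$, and set $w_i=\operatorname{sign}(S_i(t_j))\,\zeta/\sqrt{t_j}$. All other weights are zero. Then $|w_i|\le1$, and at each trial at most one product $w_ix_{t,i}$ is nonzero. The chosen columns are orthogonal and satisfy $w_i^2\|X_i\|_2^2=\zeta^2$. Hence

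$$\|D^{-\frac12}w\|_2^2+\ln\det(\mathbf I+DM_T)\le k\left(1+\ln(1+\zeta^2)\right)\le2k\ln H.$$

The zero vector has loss $T$, and each successful block lowers $L_T^w$ by $2w_iS_i(t_j)-w_i^2t_j\ge\zeta^2$. Thus

$$\mathbb E(L_T-L_T^w)\ge k\zeta^2(1-e^{-H})\ge k(2H-9\ln H),$$

and some realisation attains this value. □

For the matrix $D$ of Theorem 4 we have $k_T(D)\le k$ and $\Lambda\le2\ln T$. On its own hard sequence, every learner has

$$L_T-\mathcal E_T(D)\ge Y^2k(2H-11\ln H),$$

while Theorem 1 bounds this difference for ASR by $Y^2k(2H+7\ln H+O(1))$. The cost in Theorem 1 is therefore sharp, including its leading constant.

With $k=1$ and $P=Y/R$ we have $H_P=H+O(1)$. The regret is then at least $Y^2H$, although $V(\mathcal B_w,\mathbf X)\le\Gamma_T(w)\le2Y^2\ln H$. So no learner can satisfy (14), or (15) for all solid classes, with a factor of smaller order than $H_P/\ln H_P$.

## 5 Conclusion

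The log-determinant guarantee of online regression can be attained with the diagonal prior chosen after all the data have been seen. The cost is determined by the effective dimension of that prior, and we identified its leading constant. For comparators predicting within the range of the outcomes, the optimised guarantee is tight up to a constant on every input sequence. Together, these results give one algorithm with the best possible competitive ratio over all bounded solid classes.

Two questions remain open. One is whether the factor $\ln^2(eU/Y)$ in Theorem 2 can be reduced to a single logarithm. The other is which input sequences allow the guarantee of Theorem 1 to be attained in polynomial time.
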